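# Deciphering Raw Data beyond the Rank Criterion: An Exact Condition and Minimax Rates for Neuro-Symbolic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A symbolic knowledge base can stand in for labels when a perception model is trained. The rank criterion of Tao et al. (2024) guarantees that the class posterior can be recovered in this way, but it leaves rank-deficient knowledge bases undecided. In this paper, we show that recovery is guaranteed if and only if an explicit polynomial map, whose linear part gives the rank criterion, is injective. For every knowledge base, two exponents of this map determine the minimax error up to constant factors, with or without additional labelled data. We list all the exponents that occur for injective maps. With one target concept and sequences of length $m$, the new criterion admits up to $2^{m-1}$ classes, whereas the rank criterion admits $m$. Deciding it is $\forall\mathbb R$-complete. We also settle three tasks that fail the rank test, including decimal equation decipherment.

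## 1 Introduction

Hybrid systems train a classifier on sequences of raw inputs whose hidden labels obey logical rules (Manhaeve et al. 2018; Dai et al. 2019). Some sets of rules lead to accurate perception and others do not. It is therefore useful to assess the rules before training.

Tao et al. (2024) proposed such a test. They record in a matrix how often each class appears at each position under each target concept. Their main theorem says that, if this matrix has full row rank, a suitable risk is minimised only by the true class posterior. Yang et al. (2026) use the same condition in unsupervised speech recognition.

This matrix treats positions one at a time, while logical rules mostly describe relations between positions. Two questions remain. Which rank-deficient knowledge bases still determine the posterior, and how much data do they need?

**Contributions.** We answer both questions through a polynomial map $\Phi$ computed from the knowledge base.

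- The posterior is always recoverable if and only if $\Phi$ is injective (Theorem 1). The theorem allows any degree of conditional independence among the inputs. Its weakest case is the theorem of Tao et al. together with a converse.
- The minimax error from $n$ sequences over $d$ possible inputs has order $\min\{1,(d/n)^{1/(2s)}+n^{-1/(2r)}\}$, where $s$ and $r$ are exponents of $\Phi$. We also give the order when labelled examples are added (Theorem 2), and we determine the possible pairs $(s,r)$ (Theorem 3).
- The largest number of recoverable classes rises from $m$ to exactly $2^{m-1}$ per concept (Theorem 4).
- The criterion is $\forall\mathbb R$-complete, so no polynomial-time test is exact unless $\mathrm P=\mathrm{NP}$ (Theorem 5).

## 2 Preliminaries

**Neuro-Symbolic Learning.** Let $\mathcal X$ be the input space, $[c]=\{0,\dots,c-1\}$ the label space with $c\ge2$, and $\mathcal T$ a finite set of target concepts. The learner observes $X=[x_0,\dots,x_{m-1}]$ and $\tau\in\mathcal T$. The hidden labels $Y=[y_0,\dots,y_{m-1}]$ lie in the candidate set $\mathcal S(\tau)=\{Y:B\cup Y\models\tau\}$ of a knowledge base $B$.

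As in Tao et al., the *label law* $P(Y,t)$ of $(Y,\tau)$ is known. We assume that all concept probabilities $p(t)$ and all class priors $\pi_j=\frac1m\sum_iP(y_i=j)$ are positive. We call a knowledge base *uniform* if its candidate sets are disjoint and $P(\cdot\mid t)$ is uniform on $\mathcal S(t)$.

**Data Generation.** Fix $1\le k\le m$. Unless stated otherwise, $S$ ranges over the subsets of $[m]$ with $1\le|S|\le k$.

**Assumption 1 (Level $k$).** There are unknown probability measures $\mu_0,\dots,\mu_{c-1}$ on $\mathcal X$ such that, for every $S$, the law of $x_S$ given $(y_S,\tau)$ is $\bigotimes_{i\in S}\mu_{y_i}$.

Level 1 says that an input is independent of its position and concept given its label. This is the hypothesis behind the rank criterion. Level $m$ says that the inputs are drawn independently given their labels, as in the data generation process of Tao et al. The measures $\mu_j$ may overlap or be linearly dependent.

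An input at a uniformly random position has law $\bar\mu=\sum_j\pi_j\mu_j$. Our target is the posterior $g^*_j=\pi_j\,d\mu_j/d\bar\mu$, which minimises the supervised cross-entropy risk. A model is a measurable map $g$ from $\mathcal X$ to the probability simplex. Models that agree $\bar\mu$-almost everywhere are identified.

**Rank Criterion.** Let $\widetilde Q_{j,(t,i)}=P(y_i=j,\tau=t)/(m\pi_j)$. The TL-Risk $\mathcal R_{\rm TL}(g)$ is the cross-entropy of $\widetilde Q^\top g(x)$ as a prediction of the concept and position of $x$. Theorem 3 of Tao et al. states that its minimiser is $g^*$ when $\widetilde Q$ has full row rank. This requires $c\le m|\mathcal T|$.

**Example 1.** Consider the uniform knowledge base with $c=2$ and $m=3$ in which $\tau$ is the parity of $y_0+y_1+y_2$. Under either concept, each position holds a fair bit. Hence $\widetilde Q$ has rank one.

## 3 Theoretical Analysis

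We first describe the supervision carried by several positions together. We then derive the exact criterion and its rates, and examine how far it reaches.

### 3.1 Joint Location Signals

For a measurable set $A\subseteq\mathcal X$, write $\mu(A)=(\mu_j(A))_{j\in[c]}$. The probability that $\tau=t$ and that $x_i\in A$ for all $i\in S$ is observable. It equals $\Phi_{t,S}(\mu(A))$, where

$$\Phi_{t,S}(v)=\sum_YP(Y,t)\prod_{i\in S}v_{y_i},\qquad v\in\mathbb R^c.\tag{1}$$

We call $\Phi=(\Phi_{t,S})_{t,S}$ the *signal map*. Its linear coordinates are $\Phi_{t,\{i\}}(v)=m\sum_j\pi_j\widetilde Q_{j,(t,i)}v_j$. So the rank criterion says that the linear part of $\Phi$ is injective.

In Example 1, put $v=(a+b,a-b)$. The linear and quadratic coordinates are $p(t)a$ and $p(t)a^2$. The cubic coordinates are $p(t)(a^3\pm b^3)$, and they determine $b$.

To turn these signals into an objective, define

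$$L^g_{t,S}(x_S)=\sum_YP(Y,t)\prod_{i\in S}\frac{g_{y_i}(x_i)}{\pi_{y_i}}$$

and the *joint location risk*

$$\mathcal R_k(g)=\sum_S\Big(-\mathbb E\log L^g_{\tau,S}(x_S)+\sum_t\int L^g_{t,S}\,d\bar\mu^{\otimes S}\Big).\tag{2}$$

This risk depends only on $P$ and the law of $(X,\tau)$. Since $L^g_{t,\{i\}}=m(\widetilde Q^\top g)_{(t,i)}$, we have $\mathcal R_1=m\mathcal R_{\rm TL}+m-m\log m$.

### 3.2 Injectivity Criterion

**Theorem 1.** *For every label law $P$ and level $k$, the following are equivalent.*

1. *$\Phi$ is injective on $\mathbb R^c$.*
2. *For every input space and every distribution satisfying Assumption 1, $g^*$ is the unique minimiser of $\mathcal R_k$.*
3. *Any two distributions that satisfy Assumption 1 and give the same law of $(X,\tau)$ have the same posterior.*

*Full row rank of $\widetilde Q$ implies these conditions, and is equivalent to them when $k\le2$.*

Appendix A.2 contains the proof. When injectivity fails, the third condition already fails on a two-point input space, and no choice of objective can repair this. The last sentence shows that three-wise conditional independence is needed to go beyond the rank criterion.

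### 3.3 Minimax Rates

We use $\|\cdot\|$ for the maximum norm and define two exponents.

- The *detection degree* $s$ is the least integer such that the coordinates of $\Phi$ of degree at most $s$ have no common nonzero real root. If there is no such integer, $s=\infty$.
- The *inversion exponent* $r$ is the least number such that $\|v-v'\|^r\le C\|\Phi(v)-\Phi(v')\|$ on $[-1,1]^c$ for some $C$. If $\Phi$ is not injective, $r=\infty$.

The second is a Łojasiewicz exponent. For injective $\Phi$ it exists and is rational (Lemma 1).

Suppose the learner receives $n\ge2$ independent copies of $(X,\tau)$. It also receives, independently, $n_0\ge0$ labelled examples with $y\sim\pi$ and $x\sim\mu_y$. Put

$$\varepsilon_1=\min\Big\{1,\Big(\frac dn\Big)^{\frac1{2s}},\Big(\frac d{n_0}\Big)^{\frac12}\Big\},\qquad \varepsilon_2=\min\Big\{1,\ n^{-\frac1{2r}},\ n_0^{-\frac12}\Big\},$$

omitting any term that involves $s=\infty$, $r=\infty$ or $n_0=0$.

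**Theorem 2.** *Fix any $P$ and $k$. If $\mathcal X$ has $d\ge2$ points, then*

$$\inf_{\hat g}\ \sup\ \mathbb E\int\|\hat g-g^*\|_1\,d\bar\mu\ \asymp\ \varepsilon_1+\varepsilon_2,$$

*where the supremum is over distributions satisfying Assumption 1.*

*On an arbitrary input space, let $\mathcal F$ be a countable class of classifiers whose decision regions $\{f=j\}$ form a family of VC dimension at most $d$, with $d\ge1$. Then some learner has expected classification error at most $\inf_{f\in\mathcal F}\Pr[f(x)\ne y]+C(\varepsilon_1+\varepsilon_2)$.*

*All constants depend only on $P$ and $k$.*

Appendix A.3 contains the proof. The estimator first expresses every vector $\mu(A)$ in terms of $c$ reference vectors, at cost $\varepsilon_1$. It then estimates the reference vectors, at cost $\varepsilon_2$. Only the second stage inverts $\Phi$, which is why $r$ does not interact with $d$.

The next theorem lists the rates available without labels. Let $s^+$ be the least odd integer that is at least $s$.

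**Theorem 3.** *If $\widetilde Q$ has full row rank, then $s=r=1$. If it does not and $\Phi$ is injective, then $2\le s\le k$ and $r$ is a rational number with $r\ge s^+$.*

*Conversely, every integer $s\ge2$ and every rational $r\ge s^+$ occur together for a uniform knowledge base with $k=m=s^++1$.*

Appendix A.4 contains the proof. For fixed $d$ and no labels, the rank criterion thus characterises the rate $n^{-1/2}$, and the next possible rate is $n^{-1/6}$. Every rate $n^{-\alpha}$ with rational $0<\alpha\le1/6$ already occurs for sequences of length four.

**Remark.** Like the rank criterion, these results concern guarantees over all class-conditional distributions. The lower bounds use overlapping classes and apply to the posterior, and well-separated classes can be easier. The estimator in Theorem 2 is not the empirical minimiser of (2), and we do not claim that it is computationally efficient.

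### 3.4 Reach of the Criterion

**Theorem 4.** *Let $m\ge2$ and $\kappa=\sum_{j\le k,\ j\text{ odd}}\binom mj$, so that $\kappa=m$ for $k=1$ and $\kappa=2^{m-1}$ for $k=m$.*

1. *The largest $c$ for which some label law has an injective signal map is $\kappa|\mathcal T|$.*
2. *Let $k=m$ and $|\mathcal T|=1$. If $c\le2^{m-1}$, then $\Phi$ is injective for Lebesgue-almost every label law. Otherwise it is injective for none.*
3. *For $k=m\ge3$, an explicit uniform knowledge base with one concept and $2^{m-2}$ classes has an injective signal map.*

Appendix A.5 contains the proof. In particular, for one concept and $m<c\le2^{m-1}$, the rank test rejects every label law, although almost all of them determine the posterior at level $m$.

Exactness has a computational cost. Recall that $\forall\mathbb R\supseteq\mathrm{coNP}$ is the class of problems reducible in polynomial time to the universal theory of the reals.

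**Theorem 5.** *Deciding whether $\Phi$ is injective is $\forall\mathbb R$-complete for uniform knowledge bases with $k=m=4$ and equiprobable concepts, given as lists of ground facts.*

Appendix A.6 contains the proof.

## 4 Case Studies

We apply the theory to three rank-deficient tasks from Tao et al., taking $k=m$ and uniform candidate labels. The results are analytic and are proved in Appendix A.7.

**Results on Boolean Knowledge Bases.** With two classes, both exponents can be read off directly.

**Corollary 1.** *Let $c=2$ and $w=(\pi_1,-\pi_0)$. Then $s$ is the least $|S|$ such that $\Phi_{t,S}(w)\neq0$ for some $t$, and $r$ is the least odd such $|S|$. The minimum of an empty set is $\infty$.*

Tao et al. display one DNF and one CNF knowledge base that fail the rank test. The DNF is Example 1. It has $s=r=3$, so it is learnable without labels at the minimax rate $(d/n)^{1/6}$ for $n\ge d$. The CNF separates $\{010,101\}$ from the other triples. It has $s=2$ and $r=\infty$, so labels are needed.

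**Results on Decimal HED.** In handwritten equation decipherment (HED), the facts are the correct additions of two decimal numbers, written with five, six or seven symbols and no leading zeros. The concept is the length. We pad all sequences to length seven with a blank symbol.

**Corollary 2.** *Decimal HED has $s=2$ and $r=\infty$. For small $\varepsilon$, worst-case posterior error $\varepsilon$ therefore requires $\Omega(\varepsilon^{-2})$ labelled examples, however many equations are given. It is achieved with $O(\varepsilon^{-2})$ labelled examples and $O(d\varepsilon^{-4})$ equations.*

Supervised learning alone needs order $d\varepsilon^{-2}$ labels. The equations thus remove the dependence of the label cost on $d$.

## 5 Related Work

**Neuro-Symbolic Learning.** Our setting and the idea of location signals come from Tao et al. (2024), and (2) extends their risk. Wang, Tsamoura and Roth (2023) prove learnability under unambiguity conditions on the rules. He and Li (2025) characterise learnability by the uniqueness of the solution to a constraint problem. They assume deterministic labels and hypotheses that already group the inputs correctly. Reasoning shortcuts are analysed through relabellings and symmetries by Marconato et al. (2023), Takemura, Inoue and Nishino (2026), and Xu (2026). These works study which labellings are consistent with the rules. We study which posteriors are consistent with the data distribution, allowing arbitrary class overlap.

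**Weakly Supervised Learning.** Yang et al. (2026) derive a population error bound from full rank and conditional independence. They argue that full rank is necessary by considering labels that are independent across positions. Theorem 4 shows that this necessity does not extend to general label laws. Mariooryad et al. (2022) identify a binary channel under a known Markov prior from sequences of lengths two and three, which is a precursor of Corollary 1. Ma et al. (2026) use higher-order moments for learning from label proportions.

**Latent Variable Models.** Three conditionally independent views are a classical source of identifiability up to relabelling (Allman, Matias and Rhodes 2009). Slow rates near degeneracy are known for mixtures (Heinrich and Kahn 2015), hidden Markov models (Abraham, Gassiat and Naulet 2023), and weak-signal models (Balanov, Bendory and Edidin 2026). The closest analogue of Theorem 2 is due to Doss et al. (2023). For Gaussian mixtures, they obtain $(d/n)^{1/4}$ plus a dimension-free term by reducing dimension and then matching moments. Our estimator follows that outline, using the barycentric spanners of Awerbuch and Kleinberg (2008). We also borrow the modulus of continuity from Donoho and Liu (1991), and a style of dimension counting used in phase retrieval (Balan, Casazza and Edidin 2006).

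## 6 Conclusion

A knowledge base guarantees recovery of the posterior exactly when its signal map is injective, and two exponents of that map give the minimax error. The rank criterion identifies the knowledge bases that attain the supervised rate. Beyond it lie knowledge bases that handle exponentially more classes at slower rates. Efficient estimators for these rates, and label laws that are only approximately known, remain open.

## A Proofs

Constants $C$ may change from line to line and never depend on $n$, $n_0$, $d$ or the measures $\mu_j$. We use three standard results.

- **Semialgebraic sets** (Bochnak, Coste and Roy 1998). A positive semialgebraic function of $\delta>0$ is asymptotic to $C\delta^\alpha$ as $\delta\to0$, with $\alpha$ rational. Projections do not increase dimension. A semialgebraic set with fibres of dimension at most $a$ over a base of dimension at most $b$ has dimension at most $a+b$.
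- **VC inequality** (Vershynin 2018, Section 8.3). For a countable family of events of VC dimension at most $d$, with $d\ge1$, the expected largest deviation of the frequencies in $n$ samples from the probabilities is at most $C\sqrt{d/n}$.
- **Borsuk–Ulam theorem.** An odd continuous map from the unit sphere of $\mathbb R^a$ to $\mathbb R^b$ has a zero if $b<a$.

### A.1 Auxiliary Lemmas

Call $v$ *centred* if $\pi\cdot v=0$. A *collision* is a pair $v\ne v'$ with $\Phi(v)=\Phi(v')$. Setting $\Phi_{t,\emptyset}=p(t)$, we get from (1)

$$\Phi_{t,S}(\lambda v+a\mathbf 1)=\sum_{U\subseteq S}\lambda^{|U|}a^{|S\setminus U|}\Phi_{t,U}(v),\qquad \pi\cdot v=\frac1m\sum_{t,i}\Phi_{t,\{i\}}(v).\tag{3}$$

So a collision remains one after a common shift by $a\mathbf 1$ or a common nonzero scaling. In particular, both its members can be centred at once.

More generally, let $v,v'\in[-1,1]^c$ and $\Delta=\|\Phi(v)-\Phi(v')\|$. By (3), $|\pi\cdot v-\pi\cdot v'|\le C\Delta$. Hence $w=v-(\pi\cdot v)\mathbf 1$ and $w'=v'-(\pi\cdot v')\mathbf 1$ satisfy

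$$\|\Phi(w)-\Phi(w')\|\le C\Delta,\qquad\|(w-w')-(v-v')\|\le C\Delta.\tag{4}$$

Put $\rho=1/(3m)$, and read $\lambda^\infty$ as $0$ for $0<\lambda<1$.

**Lemma 1.**

(a) *If $s<\infty$, then $\|v\|^s\le C\|\Phi(v)\|$ on each bounded set.*

(b) *If $\Phi$ is injective, then $r$ exists, is rational, and is at least $1$.*

(c) *There is a centred $w$ with $\|w\|=1$ and $\|\Phi(\lambda w)\|\le C\lambda^s$ for $0<\lambda<1$. In particular, $s\le r$.*

(d) *If $1<r\le\infty$, then for all small $\lambda>0$ there are centred $w,w'$ of norm at most $\rho$ with $\|w-w'\|\asymp\lambda$ and $\|\Phi(w)-\Phi(w')\|\le C\lambda^r$.*

*Proof.* (a) On the unit sphere, the largest absolute value of a coordinate of degree at most $s$ is bounded below, by compactness. Homogeneity of the coordinates gives the claim.

(b) Define
$$\omega(\delta)=\max\{\|v-v'\|:\ v,v'\in[-1,1]^c,\ \|\Phi(v)-\Phi(v')\|\le\delta\}.$$
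This function is semialgebraic. It tends to zero with $\delta$, by injectivity and compactness. It is at least $\delta/C$ for small $\delta$, because $\Phi$ is Lipschitz on the cube. Thus $\omega(\delta)\asymp\delta^\alpha$ near zero for a rational $\alpha\in(0,1]$, and $r=1/\alpha$.

(c) If $s=1$, take any centred unit vector. Otherwise take a unit common root of the coordinates of degree less than $s$, which is centred by (3). Comparing $\lambda w$ with $0$ gives $s\le r$.

(d) If $r=\infty$, multiply a centred collision by $\lambda$. Otherwise take a pair attaining $\omega(\lambda^r)\asymp\lambda$ and centre it. By (4) and $r>1$, its distance still has order $\lambda$, and its images differ by $O(\lambda^r)$. Finally multiply both vectors by $\rho/2$. ∎

**Lemma 2.** *Let $\nu$ be uniform on a finite set, and let $\sigma$ be a $\pm1$-valued function with $\int\sigma\,d\nu=0$. For each centred $w$ with $\|w\|\le\rho$, there is a distribution $M_{w,\sigma}$ satisfying Assumption 1 such that:*

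(a) *$\bar\mu=\nu$ and $g^*_j=\pi_j(1+w_j\sigma)$;*

(b) *for fixed $\sigma$, the law of $(X,\tau)$ depends on $w$ only through $\Phi(w)$, and $M_{0,\sigma}$ does not depend on $\sigma$;*

(c) *the Kullback–Leibler divergence between the laws of the whole training sample under $M_{w,\sigma}$ and $M_{w',\sigma}$ is at most*
$$C\big(n\|\Phi(w)-\Phi(w')\|^2+n_0\|w-w'\|^2\big).$$

*Proof.* Draw $(Y,\tau)$ from $P$. Given these, let $X$ have density
$$1+\sum_S\prod_{i\in S}w_{y_i}\sigma(x_i)$$
with respect to $\nu^{\otimes m}$. It integrates to one, and it is at least $2-(1+\rho)^m\ge1/2$. For $|S|\le k$, integrating out the inputs outside $S$ leaves $\prod_{i\in S}(1+w_{y_i}\sigma(x_i))$. So Assumption 1 holds with $\mu_j=(1+w_j\sigma)\nu$, which gives (a).

The density of $(X,\tau)$ at $\tau=t$ is
$$p(t)+\sum_S\Phi_{t,S}(w)\prod_{i\in S}\sigma(x_i)\ \ge\ p(t)/2,$$
which gives (b).

The products $\prod_{i\in S}\sigma(x_i)$ are orthonormal under $\nu^{\otimes m}$. The $\chi^2$-divergence for one sequence is therefore at most $\sum_{t,S}2(\Phi_{t,S}(w)-\Phi_{t,S}(w'))^2/p(t)$. For one labelled example it is at most $2\sum_j\pi_j(w_j-w_j')^2$. The Kullback–Leibler divergence is at most $\chi^2$ and adds over independent observations, so (c) follows. ∎

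### A.2 Proof of Theorem 1

*1 implies 2.* By Assumption 1, $L^*_{t,S}=L^{g^*}_{t,S}$ is the density of $(x_S,\tau=t)$ with respect to $\bar\mu^{\otimes S}$. It is bounded, so $\mathcal R_k(g^*)$ is finite and
$$\mathcal R_k(g)-\mathcal R_k(g^*)=\sum_{t,S}\int\Big(L^*_{t,S}\log\frac{L^*_{t,S}}{L^g_{t,S}}-L^*_{t,S}+L^g_{t,S}\Big)d\bar\mu^{\otimes S}.$$
Each integrand is nonnegative and vanishes only where $L^g_{t,S}=L^*_{t,S}$. Thus $g^*$ is a minimiser, and any minimiser $g$ satisfies these equalities almost everywhere.

For measurable $A$, put $v_j=\pi_j^{-1}\int_Ag_j\,d\bar\mu$. Integrating the equalities over $A^S$ gives $\Phi(v)=\Phi(\mu(A))$, so $v=\mu(A)$. Since $A$ was arbitrary, $g=g^*$.

*2 implies 3.* The two distributions have the same $\bar\mu$ and the same $\mathcal R_k$, and hence the same minimiser.

*3 implies 1.* If $\Phi$ is not injective, (3) provides a centred collision $w,w'$ with both norms at most $\rho$. Lemma 2 on a two-point space gives distributions with the same law of $(X,\tau)$ and different posteriors.

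Finally, full row rank makes the linear part of $\Phi$ injective. If the rank is deficient, some $v\neq0$ annihilates the linear part, and for $k\le2$ this gives $\Phi(v)=\Phi(-v)$. ∎

### A.3 Proof of Theorem 2

**Lemma 3.** *Let $\mathcal A$ be a nonempty countable family of measurable sets of VC dimension at most $d$, with $d\ge1$. There is an estimator with*
$$\mathbb E\sup_{A\in\mathcal A}\|\hat\mu(A)-\mu(A)\|\le C(\varepsilon_1+\varepsilon_2).$$

*Proof.* If $\varepsilon_1=1$ or $\varepsilon_2=1$, output zero. If $\varepsilon_1=(d/n_0)^{1/2}$, divide the labelled frequency of $\{x\in A,y=j\}$ by $\pi_j$ and apply the VC inequality. We may therefore assume that $s<\infty$, $\varepsilon_1=(d/n)^{1/(2s)}$ and $\varepsilon_2<1$.

*Step 1: uniform moment estimates.* For bounded $\psi$, put $\mu(\psi)=(\int\psi\,d\mu_j)_j$. Let $\hat\Phi_{t,S}(\psi)$ be the average of $\mathbf 1\{\tau=t\}\prod_{i\in S}\psi(x_i)$ over the first $\lfloor n/2\rfloor$ sequences. Its mean is $\Phi_{t,S}(\mu(\psi))$.

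Let $Z$ be the largest deviation of frequency from probability, on this half of the sample, over all events
$$\{\tau=t,\ x_i\in G_i\text{ for all }i\in S\},\qquad G_i\in\mathcal A.$$
For fixed $t$ and $S$, Sauer's lemma bounds the number of traces of these events on $N\ge d$ points by $(eN/d)^{dk}$. Their VC dimension is thus at most $Cd$, and $\mathbb EZ\le C\sqrt{d/n}$.

For $A\in\mathcal A$, $\mathbf A=(A_l)_{l\in[c]}\in\mathcal A^c$ and $a\in[-2,2]^c$, define
$$\psi_{A,\mathbf A,a}=\mathbf 1_A-\sum_la_l\mathbf 1_{A_l}.$$
Expanding the products shows that all such functions simultaneously satisfy

$$\|\hat\Phi(\psi)-\Phi(\mu(\psi))\|\le Z':=(2c+1)^kZ.\tag{5}$$

*Step 2: reference sets.* Define the empirical score
$$W(\mathbf A)=\sup_{A\in\mathcal A}\ \min_{a\in[-2,2]^c}\|\hat\Phi(\psi_{A,\mathbf A,a})\|.$$
We claim that $\inf W\le Z'$. From the bounded set $\{\mu(A):A\in\mathcal A\}$, choose a basis of its span whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, every $\mu(A)$ has coefficients in $[-2,2]$ in this basis. Pad the corresponding list of sets to length $c$, using zero coefficients. For this list, each $A$ has a coefficient vector with $\mu(\psi)=0$, and (5) proves the claim.

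Choose $\hat{\mathbf A}$ with $W(\hat{\mathbf A})\le\inf W+1/n$. For each $A$, choose a rational $\hat a(A)\in[-2,2]^c$ that attains the inner minimum to within $1/n$. Taking the first valid choice in fixed enumerations makes these selections measurable. By (5), the resulting functions $\hat\psi_A$ satisfy $\|\Phi(\mu(\hat\psi_A))\|\le2Z'+2/n$. Also $\|\mu(\hat\psi_A)\|\le2c+1$. Lemma 1(a) and Jensen's inequality give

$$\mathbb E\sup_A\Big\|\mu(A)-\sum_l\hat a_l(A)\mu(\hat A_l)\Big\|\le C(d/n)^{1/(2s)}.\tag{6}$$

*Step 3: reference vectors.* Condition on the first half of the sequences. If $\varepsilon_2=n_0^{-1/2}$, the labelled frequencies give estimates $\hat v_l$ with $\mathbb E\|\hat v_l-\mu(\hat A_l)\|\le C\varepsilon_2$.

Otherwise $r<\infty$ and $\varepsilon_2=n^{-1/(2r)}$. Compute the empirical moments $\hat\Phi'_l$ of $\mathbf 1_{\hat A_l}$ on the second half, and let $\hat v_l$ minimise $\|\Phi(v)-\hat\Phi'_l\|$ over $[0,1]^c$. Then
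$$\|\hat v_l-\mu(\hat A_l)\|^r\le C\|\Phi(\hat v_l)-\Phi(\mu(\hat A_l))\|\le2C\|\hat\Phi'_l-\Phi(\mu(\hat A_l))\|.$$
The right side has mean $O(n^{-1/2})$. By Jensen's inequality, again $\mathbb E\|\hat v_l-\mu(\hat A_l)\|\le C\varepsilon_2$.

Output $\hat\mu(A)=\sum_l\hat a_l(A)\hat v_l$. The lemma follows from (6) and $|\hat a_l|\le2$. ∎

**Upper bounds.** For finite $\mathcal X$, apply Lemma 3 to all subsets. Let $\tilde\mu_j$ be a probability measure minimising $\max_A|\tilde\mu_j(A)-\hat\mu_j(A)|$. Then $\|\tilde\mu_j-\mu_j\|_1\le4\max_A\|\hat\mu(A)-\mu(A)\|$. Let $\hat g$ be the posterior of $(\pi_j\tilde\mu_j)_j$, defined arbitrarily at points of zero mass. The triangle inequality gives
$$\int\|\hat g-g^*\|_1d\bar\mu\le\Big\|\bar\mu-\sum_j\pi_j\tilde\mu_j\Big\|_1+\sum_j\pi_j\|\tilde\mu_j-\mu_j\|_1\le2\max_j\|\tilde\mu_j-\mu_j\|_1.$$

For classification, the accuracy of $f$ is $\sum_j\pi_j\mu_j(\{f=j\})$. Lemma 3 estimates it uniformly over $\mathcal F$. A classifier that maximises the estimate to within $\varepsilon_1$ has the stated error.

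**Lower bound of order $\varepsilon_1$.** Let $D=\lfloor d/2\rfloor$, and let $\nu$ be uniform on a subset of $\mathcal X$ identified with $[D]\times\{\pm1\}$. Draw $\theta$ uniformly from $\{\pm1\}^D$ and put $\sigma_\theta(l,b)=\theta_lb$. Take $w$ from Lemma 1(c) and $\lambda=\gamma\varepsilon_1$, where $\gamma\le\rho$ is a small constant. Generate the data from $M_{\lambda w,\sigma_\theta}$.

Mutual information is at most the average divergence from any fixed reference law. Taking the zero vector as reference in Lemma 2, we obtain for small $\gamma$
$$I(\theta;\text{data})\le C(n\lambda^{2s}+n_0\lambda^2)\le2C\gamma^2d\le D/8.$$

Given $\hat g$, let $\hat\theta_l$ be the sign whose posterior is closer to $\hat g$ in $L^1(\nu)$ on $\{l\}\times\{\pm1\}$. The two candidates are at distance $2\lambda D^{-1}\sum_j\pi_j|w_j|$ there. A wrong sign therefore costs at least half of this amount.

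Let $e_l=\Pr[\hat\theta_l\ne\theta_l]$. Fano's inequality and the independence of the signs give
$$\sum_l2(\tfrac12-e_l)^2\le\sum_lI(\theta_l;\text{data})\le I(\theta;\text{data})\le D/8.$$
So the average of the $e_l$ is at least $1/4$. The expected loss is at least $\frac\lambda4\sum_j\pi_j|w_j|\ge\varepsilon_1/C$.

**Lower bound of order $\varepsilon_2$.** If $r=1$, then $s=1$ and $\varepsilon_2\le\varepsilon_1$, so the previous bound suffices. Otherwise fix $\sigma$ and take $w,w'$ from Lemma 1(d) with $\lambda=\gamma\varepsilon_2$. By Lemma 2, the two sample laws have divergence at most $C(n\lambda^{2r}+n_0\lambda^2)\le2C\gamma^2$. For small $\gamma$, Pinsker's inequality bounds their total variation distance by $1/2$.

Both distributions have $\bar\mu=\nu$, and their posteriors are at distance $\sum_j\pi_j|w_j-w_j'|\ge\lambda/C$. By Le Cam's two-point argument, the expected loss under one of them is at least $\varepsilon_2/C$. ∎

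### A.4 Proof of Theorem 3

The definitions of $s$ and $r$, and Lemma 1(b), apply to any map whose coordinates are homogeneous polynomials of positive degree. By homogeneity, the cube in the definition of $r$ may be replaced by any bounded neighbourhood of zero.

**Lemma 4.** *Let $F=(F_l)_l$ be a finite list of nonzero homogeneous integer polynomials in variables $u_i$, with degrees between $1$ and $m-1$. There is a uniform knowledge base of length $m$ with equiprobable concepts whose signal map at level $m$ has the same exponents $s$ and $r$ as $F$. For fixed $m$ and bounded coefficients, it can be constructed in polynomial time.*

*Proof.* Write each $F_l$ as a sum of monomials with coefficients $\pm1$, allowing repetitions. Introduce two labels $i^+,i^-$ for each variable, a separate *tag* label for each occurrence of a monomial, and one further tag $o$. There are three kinds of concepts.

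- Each tag $z$ has a concept with the single fact $[z,\dots,z]$.
- Each variable $i$ has a concept with the two facts $[i^\pm,o,\dots,o]$.
- Each $F_l$ has a concept. For every monomial $\epsilon u_{i_1}\cdots u_{i_e}$ of $F_l$, with tag $z$, it contains all facts $[i_1^{\epsilon_1},\dots,i_e^{\epsilon_e},z,\dots,z]$ with $\epsilon_1\cdots\epsilon_e=\epsilon$.

The candidate sets are disjoint. Use the linear coordinates $(b,u)$ given by $v_{i^\pm}=b_i\pm u_i$ and $v_z=b_z$. For uniform signs with a prescribed product, each nonempty proper subproduct has mean zero. This gives three properties.

1. Each entry of $b$ is a positive multiple of a linear coordinate of $\Phi$.
2. If $F_l$ has degree $e$, then $\Phi_{l,[e]}$ is a positive multiple of $F_l(u)+G_l(b)$, where $G_l$ is a polynomial with $G_l(0)=0$.
3. When $b=0$, every coordinate not listed in property 2 vanishes.

Hence the common roots of the coordinates of degree at most $e$ are the points with $b=0$ at which all $F_l$ of degree at most $e$ vanish. So $s$ is preserved.

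On bounded sets, properties 1 and 2 give
$$\|b-b'\|+\|F(u)-F(u')\|\le C\|\Phi(v)-\Phi(v')\|,$$
so $r(\Phi)\le r(F)$. Restricting to $b=b'=0$ gives the reverse inequality. Both arguments include the case of infinite exponents. ∎

**Necessity.** Full rank gives $s=r=1$ directly. Suppose the rank is deficient and $\Phi$ is injective. Then $2\le s\le k$, and $r$ is rational by Lemma 1. Let $w\neq0$ annihilate all coordinates of degree less than $s$. Even-degree coordinates agree at $\pm\lambda w$, so $\|\Phi(\lambda w)-\Phi(-\lambda w)\|=O(\lambda^{s^+})$. Thus $r\ge s^+$.

**Construction.** Since $r\ge s^+\ge3$, we can write $r=1+2\alpha/\beta$ with integers $\alpha\ge\beta\ge1$. Use variables $a_0,\dots,a_\alpha,u,z$. Let $q$ be the vector of quadratic forms
$$a_i^2-a_{i-1}a_{i+1}\quad(0<i<\alpha),\qquad a_\alpha^2,\qquad u^2-a_\beta^2,$$
and put
$$F=\big(a_0,\dots,a_\alpha,\ u^2,\ uq,\ z^s,\ z^{s^+}\big).$$
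All degrees are at most $s^+$. The coordinates of degree less than $s$ vanish on the $z$-axis, while those of degree at most $s$ vanish together only at zero. So the detection degree is $s$.

We claim that on the unit cube

$$|u|^{r-1}\le C\|q\|.\tag{7}$$

Take any $\eta$ with $\|q\|<\eta\le3$ and set $h_i=|a_i|+\sqrt\eta$. For $0<i<\alpha$,
$$h_i^2\le2a_i^2+2\eta\le2|a_{i-1}a_{i+1}|+4\eta\le4h_{i-1}h_{i+1}.$$
So $i\mapsto\log h_i+i^2\log2$ is convex. Since $h_0\le3$ and $h_\alpha\le2\sqrt\eta$, convexity gives
$$h_\beta\le Ch_0^{1-\beta/\alpha}h_\alpha^{\beta/\alpha}\le C\eta^{\beta/(2\alpha)}.$$
Thus $u^2\le a_\beta^2+\eta\le C\eta^{\beta/\alpha}$. Letting $\eta$ decrease to $\|q\|$ proves (7).

Now take two points of the cube whose images differ by $\Delta$, ordered so that $|u|\ge|u'|$. We have $\|a-a'\|\le\Delta$ and $|u^2-u'^2|\le\Delta$. Since $q$ is a polynomial in $(a,u^2)$, also $\|q-q'\|\le C\Delta$. By (7) and $|u-u'|\le2|u|$,
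$$|u-u'|^r\le C|u-u'|\,\|q\|\le C\big(\|uq-u'q'\|+\|q-q'\|\big)\le C\Delta.$$
For odd $e$ and real $z,z'$ we have

$$|z^e-z'^e|\ge2^{1-e}|z-z'|^e,\tag{8}$$

so $|z-z'|^{s^+}\le C\Delta$. Hence $F$ is injective, with inversion exponent at most $r$.

Finally, take $a_i=\lambda^i$, $z=0$ and $u=\pm\lambda^\beta$. These two points are $2\lambda^\beta$ apart. Their images differ only in the coordinate $ua_\alpha^2$, by $2\lambda^{\beta r}$. So the exponent equals $r$, and Lemma 4 completes the proof. ∎

### A.5 Proof of Theorem 4

**Part 1.** The map $\Phi$ has $\kappa|\mathcal T|$ coordinates with $|S|$ odd. If $c>\kappa|\mathcal T|$, the Borsuk–Ulam theorem gives $v\ne0$ annihilating all of them. Then $\Phi(v)=\Phi(-v)$.

For attainment, first take one concept and $c=\kappa$. Let $e_0=\mathbf 1,e_1,\dots,e_{c-1}$ be an orthonormal basis for the uniform measure on $[c]$. List the odd sets of size at most $k$ as $S_0=\{0\},S_1,\dots,S_{c-1}$. For small $\eta>0$,

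$$P(Y)=c^{-m}\Big(1+\eta\sum_{l\ge1}\prod_{i\in S_l}e_l(y_i)\Big)\tag{9}$$

is a probability law, and $\Phi_{\{0\}}(v)=\langle v,e_0\rangle$.

Suppose $\Phi(v)=\Phi(v')$. By (3), a common shift lets us assume $\langle v,e_0\rangle=\langle v',e_0\rangle=0$. For such vectors, $\Phi_{S_l}(v)=\eta\langle v,e_l\rangle^{|S_l|}$ for $l\ge1$. Odd powers are injective, so $v=v'$.

For several concepts, give each its own block of $\kappa$ labels and use (9) on that block.

**Part 2.** The negative statement follows from Part 1. Let $c\le2^{m-1}$, and let $H$ be the affine space of real arrays $P(Y)$ with total sum one. Suppose a label law has a collision $v,v'$, which we centre. There are two cases.

*Case 1: $\mathbf 1,v,v'$ are linearly independent.* After a common shift and scaling, we may assume instead that $\sum_jv_j=0$ and $\|v\|_2=1$. Such pairs form a semialgebraic set of dimension at most $2c-2\le2^m-2$.

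For a fixed pair, the functions $1$, $\prod_{i\in S}v_{y_i}$ and $\prod_{i\in S}v'_{y_i}$ of $Y$ are distinct tensor products of three independent vectors. They are therefore linearly independent. So the equations $\Phi(v)=\Phi(v')$ define an affine subspace of $H$ of codimension $2^m-1$. The union over all pairs has dimension less than $\dim H$.

*Case 2: they are dependent.* Both vectors are centred and $\pi\cdot\mathbf 1=1$, so $v$ and $v'$ are themselves dependent. After exchanging them if necessary, $v'=\alpha v$ with $v$ nonconstant and $\alpha\ne1$. For odd $|S|$ we have $\alpha^{|S|}\ne1$, so $\Phi_S(v)=0$.

For a fixed nonconstant $v$, the same tensor argument shows that these equations define codimension $2^{m-1}$ in $H$. We may normalise $v$ to the unit sphere, which has dimension $c-1<2^{m-1}$. Again the union has dimension less than $\dim H$.

The label laws with a collision therefore form a null set.

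**Part 3.** Take the labels to be $\mathbb F_2^{m-2}$, so that $c=2^{m-2}$, and let $e_\xi(y)=(-1)^{\xi\cdot y}$. Fix a bijection $\xi\mapsto S_\xi$ onto the odd subsets of $[m-1]$, with $S_0=\{0\}$. The rule is that the last label selects a parity check:
$$Y\in\mathcal S\iff\prod_{i\in S_\xi}e_\xi(y_i)=1\quad\text{for }\xi=y_{m-1}.$$
The number of valid completions of $(y_0,\dots,y_{m-2})$ is
$$1+\frac12\sum_{\xi\ne0}\Big(1+\prod_{i\in S_\xi}e_\xi(y_i)\Big)=\frac{c+1}2\Big(1+\frac1{c+1}\sum_{\xi\ne0}\prod_{i\in S_\xi}e_\xi(y_i)\Big).$$
So the first $m-1$ labels have a law of the form (9), with $\eta=1/(c+1)$. By the argument in Part 1, their signals already determine $v$. ∎

### A.6 Proof of Theorem 5

The existence of a collision is an existential sentence over the reals of polynomial size. This proves membership.

For hardness, we use the problem ETR-INV, which is $\exists\mathbb R$-complete (Abrahamsen, Adamaszek and Miltzow 2018). It asks whether a system of equations of the forms $u_i=1$, $u_i+u_j=u_h$ and $u_iu_j=1$ has a solution with $u_1,\dots,u_N\in[1/2,2]$.

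Introduce variables $u_0$ and $z_1,\dots,z_N$. Replace the three kinds of equations by the quadratic forms
$$u_0(u_i-u_0),\qquad u_0(u_i+u_j-u_h),\qquad u_iu_j-u_0^2.$$
Add the form $(2u_i-u_0)(2u_0-u_i)-z_i^2$ for every $i\ge1$, and call the whole list $q$.

At a root with $u_0=0$, the added forms force all variables to vanish. At $u_0=1$, the added form for $i$ has a root $z_i$ exactly when $u_i\in[1/2,2]$. Thus $q$ has a nonzero common root if and only if the instance is solvable.

Let $F$ consist of the forms in $q$ and their products with each variable. A nonzero root of $q$ has the same image under $F$ as the origin. If there is no such root, every nonzero point has a nonzero coordinate $q_l$ and is recovered from its image by division. So $F$ is injective exactly when the instance is unsolvable. Its degrees are at most three and its coefficients are bounded, so Lemma 4 applies with $m=4$. ∎

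### A.7 Proofs of the Corollaries

**Proof of Corollary 1.** By (3), a common root of the linear coordinates is centred, and hence is a multiple of $w$. This gives the formula for $s$.

If all odd coordinates vanish at $w$, then $\Phi(w)=\Phi(-w)$ and $r=\infty$. Otherwise let $e$ be the least odd degree of a coordinate that does not vanish at $w$. The pairs $\pm\lambda w$ show that $r\ge e$. Centring by (4) and applying (8) to that coordinate shows that $r\le e$. ∎

**Proof of Corollary 2.** Group the facts by their length, the position of the plus sign, and the carry $\chi\in\{0,1\}$ from the units column. Each group is a Cartesian product of the following factors.

- Fixed symbols, each of which is $+$, $=$, the blank or the digit $1$.
- A units triple $(a,b,a+b-10\chi)$, with $55$ choices for $\chi=0$ and $45$ for $\chi=1$. The number of times that digit $j$ occupies a given place of the triple is one of the affine functions $10-j$, $j+1$, $j$ and $9-j$.
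- For length seven, a tens pair $(h,h+\chi)$ with $1\le h\le9-\chi$.

Let $K$ be the space of vectors supported on the digits $2,\dots,8$ with $\sum_jv_j=\sum_jjv_j=0$. It has dimension five. By the Borsuk–Ulam theorem, some nonzero $v\in K$ annihilates both cubic forms
$$\sum_{a+b\le9}v_av_bv_{a+b},\qquad\sum_{a+b\ge10}v_av_bv_{a+b-10}.$$

Let $|S|$ be odd. The sum of $\prod_{i\in S}v_{y_i}$ over a group splits into a product over its factors, and $S$ meets some factor in an odd number of places. That factor contributes zero:

- a fixed symbol has $v$-value zero;
- one place of a triple gives a combination of $\sum_jv_j$ and $\sum_jjv_j$;
- a whole triple gives one of the two cubic forms;
- one place of a tens pair gives $\sum_{j=2}^8v_j$.

Hence $\Phi(v)=\Phi(-v)$, so $r=\infty$. The linear coordinates vanish at $v$, so $s\ge2$.

Now let $v$ be any common root of the coordinates of degree at most two. The linear coordinates for length five give $v_+=v_==v_{\rm blank}=0$ and $\sum_{j=0}^9v_j=\sum_{j=0}^9jv_j=0$. Position $4$ for length six gives $v_1=0$.

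For length seven, position $5$ holds $h+\chi$, and position $2$ holds either $+$ or $h$. Their linear coordinates give
$$55\sum_{h=1}^9v_h+45\sum_{h=2}^9v_h=0,\qquad55\sum_{h=1}^9v_h+45\sum_{h=1}^8v_h=0,$$
so $v_0=0$ and then $v_9=0$. The coordinate with $S=\{2,5\}$ is a positive multiple of
$$55\sum_{h=1}^9v_h^2+45\sum_{h=1}^8v_hv_{h+1}\ \ge\ 10\sum_{h=1}^9v_h^2.$$
Therefore $v=0$ and $s=2$. The sample sizes follow from Theorem 2. ∎
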